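# Optimal Estimation for Dynamic Panel Probit Models with Large Individual Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the dynamic parameter in a probit model with $n$ individuals, $T$ periods and individual effects of large scale $\sigma$. Gao, Bergsma and Yao obtained a normal limit for $T=2$ and $\sigma$ proportional to $\sqrt n$. For every $T\ge2$ we find the minimax rate, and an estimator attaining it, on compact parameter intervals that avoid a discrete set. If the density of the effects has smoothness $s$, the rate is $\sqrt{\sigma/n}+\sigma^{-\rho}$, where $\rho=\min(s,r_T)$ and $r_T$ is an integer depending only on $T$. A uniform, centred normal limit at rate $\sqrt{n/\sigma}$ is attainable if and only if $n^{1/(2\rho+1)}\ll\sigma\ll n$. We prove that $r_T=T(T+1)/2-2$ for $T\le7$ and that $r_T\sim T^2/2$. We also obtain exact asymptotic minimax constants.

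**Key words:** Birkhoff interpolation; Dynamic probit regression; Incidental parameters; Minimax rate; Panel data.

## 1 Introduction

Persistence in a binary panel can come from the effect of the previous outcome or from permanent differences between individuals. A standard model for separating the two is

$$d_{i1}=I(\tau_i+\epsilon_{i1}>0),\qquad d_{it}=I(\tau_i+\gamma d_{i,t-1}+\epsilon_{it}>0),\quad 1<t\le T,\tag{1}$$

for $i=1,\dots,n$. The errors are independent $N(0,1)$ variables. The effects $\tau_i$ are independent of the errors and of each other, and have an unknown common density $f$. Only the $d_{it}$ are observed, $T$ is fixed, and the parameter of interest is $\gamma$.

With logistic errors the effects can be eliminated by conditioning (Chamberlain, 1985). With normal errors and unrestricted $f$, one generally expects only bounds on $\gamma$ (Honoré and Tamer, 2006). Gao, Bergsma and Yao (2017) observed that the problem simplifies when the scale $\sigma$ of the effects is large. Individuals who change state have moderate effects, and over that range $f$ is almost constant. Their Theorem 1 concerns $T=2$. It gives consistency when first $n$ and then $\sigma$ tends to infinity, and a normal limit when $\sigma=a\sqrt n$. They apply a three-period version to data without distribution theory. Wang, Gao and Tang (2019) carry the idea over to matched pairs.

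Another line of work builds estimating equations that are insensitive to the effects. Bonhomme (2012) looks for exact ones. Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2024) construct approximate ones, whose bias is small in long panels. Beyhum, Dhaene, Pakel and Weidner (2026) invert the model on a finite-dimensional family of densities and obtain exponentially small bias for average effects as $T\to\infty$. Bonhomme, Jochmans and Weidner (2026) relate such constructions to Neyman's projection of a score. None of these papers determines the attainable accuracy when $T$ is fixed and $\sigma$ is large.

This paper determines that accuracy for every $T$. We start from the locally constant approximation of Gao, Bergsma and Yao and use Neyman's projection to remove further Taylor coefficients of $f$. The main tasks are to find how many coefficients can be removed and to prove that no estimator does better. The number turns out to be quadratic in $T$. With three periods and a smooth density, for example, the normal limit holds throughout $n^{1/9}\ll\sigma\ll n$, and the exponent $1/9$ cannot be lowered.

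Section 2 gives the estimators and their properties, and Section 3 gives an example. The Appendix contains the proofs.

## 2 Estimation methods

Fix $s>0$ and $B\ge4$. We assume the following condition.

> **C1.** $f(x)=\sigma^{-1}g(x/\sigma)$ with $g\in\mathcal G_s$. Here $\mathcal G_s$ is the class of densities for which there are numbers $|\theta_j|\le B$, with $\theta_0\ge1/B$, such that
> $$\Big|g(y)-\sum_{0\le j<s}\theta_jy^j\Big|\le B|y|^s\qquad\text{for }|y|\le1/B.$$

Gao, Bergsma and Yao take $g(y)=h(y-\mu/\sigma)$. Their normal limit uses a continuously differentiable $h$ and, implicitly, $h(0)>0$. This implies C1 with $s=1$ for a suitable $B$ and all large $\sigma$. C1 requires no moments. Our lower bounds use only smooth densities $g$ with mean 0 and variance 1.

We write $x_n\ll y_n$ for $x_n/y_n\to0$. A subset of $\mathbb R$ is called discrete if it has no finite accumulation point.

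### 2.1 Estimation of $\gamma$

Let $\mathcal S$ be the set of non-constant paths in $\{0,1\}^T$. For $d\in\mathcal S$, let $N_d$ be the number of individuals with path $d$, and let $q_d(x;\gamma)$ be the probability of $d$ given $\tau_i=x$. Collect these in vectors $N$ and $q$. For a polynomial $F$ put

$$M(\gamma,F)=\int F(x)q(x;\gamma)\,dx,\qquad M_j(\gamma)=M(\gamma,x^j),\qquad \dot M_0=\frac{dM_0}{d\gamma}.$$

**Proposition 1.** *Uniformly over $g\in\mathcal G_s$ and bounded $\gamma$, as $\sigma\to\infty$,*

$$EN=\frac n\sigma\Big\{\sum_{0\le j<s}\theta_j\sigma^{-j}M_j(\gamma)+O(\sigma^{-s})\Big\}.\tag{2}$$

Indeed, each $q_d$ contains the factor $\Phi(x)$ and one of the factors $\Phi(-x)$ and $\Phi(-x-\gamma)$. Hence $q_d\le Ce^{-x^2/4}$. Apply C1 on $|x|\le\sigma/B$ and this bound elsewhere.

The $M_j$ are analytic in $\gamma$ (Lemma 1), so any finite collection of them, with or without $\dot M_0$, has constant rank outside a discrete set. Define

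$$r_T=\max\big\{k:\ \dot M_0\notin\operatorname{span}(M_0,\dots,M_{k-1})\text{ outside a discrete set of }\gamma\big\}.$$

Lemma 4 shows that $r_T$ is finite. For $1\le k\le r_T$, let $\Theta_k$ be the set of $\gamma$ at which $(M_0,\dots,M_{k-1})$ has its maximal rank and does not span $\dot M_0$. This set is open and has a discrete complement. By Lemma 1, $\Theta_k=\mathbb R$ when $k\le T-1$.

For $\gamma\in\Theta_k$, project $\dot M_0$ on the span of $M_0,\dots,M_{k-1}$ in the inner product $\langle y,z\rangle=\sum_dy_dz_d/M_{0,d}$. Let $J_k(\gamma)>0$ be the squared norm of the residual. Let $w_{k,d}(\gamma)$ be the $d$-th entry of the residual divided by $M_{0,d}$. Then $w_k$ is smooth on $\Theta_k$, and

$$w_k'M_j=0\quad(j<k),\qquad w_k'\dot M_0=\sum_dw_{k,d}^2M_{0,d}=J_k.\tag{3}$$

The estimator of Gao, Bergsma and Yao, computed from the first two periods, is

$$\tilde\gamma=G^{-1}\left(\frac{\#\{i:d_{i1}=1,d_{i2}=0\}}{\#\{i:d_{i1}=0,d_{i2}=1\}}\right),\qquad G(\gamma)=\sqrt\pi\int\Phi(x)\Phi(-x-\gamma)\,dx.$$

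We define $\hat\gamma_k$ as the solution $u\in\Theta_k$ of

$$w_k(u)'N=0\tag{4}$$

that is nearest to $\tilde\gamma$, and we put $\kappa_n^2=\sum_dw_{k,d}(\hat\gamma_k)^2N_d$. If these rules do not give unique values, set $\hat\gamma_k=0$ and $\kappa_n=1$. Neither quantity uses $\sigma$ or $s$. For $T=2$, equation (4) with $k=1$ returns $\tilde\gamma$.

**Theorem 1.** *Let $T\ge2$ and $\rho=\min(s,r_T)$, and let $k$ be an integer with $\rho\le k\le r_T$. Let $\Gamma\subset\Theta_k$ be a compact interval of positive length. For an estimator $\check\gamma$ put*

$$\mathcal R(\check\gamma)=\sup_{\gamma\in\Gamma,\ g\in\mathcal G_s}E\min(1,|\check\gamma-\gamma|).$$

*(i) There are positive constants $c,C,\sigma_0$ such that, for all $n\ge1$ and $\sigma\ge\sigma_0$,*

$$c\Delta\le\inf_{\check\gamma}\mathcal R(\check\gamma)\le\mathcal R(\hat\gamma_k)\le C\Delta,\qquad \Delta=\min\big(1,\sqrt{\sigma/n}\big)+\sigma^{-\rho}.$$

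*The infimum includes estimators that know $\sigma$.*

*(ii) If $n^{1/(2\rho+1)}\ll\sigma\ll n$, then uniformly over $\Gamma\times\mathcal G_s$,*

$$\kappa_n(\hat\gamma_k-\gamma)\xrightarrow{d}N(0,1),\qquad \frac{\kappa_n^2}{nf(0)J_k(\gamma)}\xrightarrow{p}1.$$

*(iii) Suppose $\sigma\to\infty$. If $\sigma\ll n$ fails, no estimator is uniformly consistent. If $n^{1/(2\rho+1)}\ll\sigma$ fails, there are no statistics $\check\gamma,\check\kappa$ and constant $c>0$ for which, uniformly over $\Gamma\times\mathcal G_s$,*

$$\check\kappa(\check\gamma-\gamma)\xrightarrow{d}N(0,1)\qquad\text{and}\qquad P\big(\check\kappa\ge c\sqrt{n/\sigma}\big)\to1.$$

**Remark 1.** (i) For $T=2$ we have $r_2=1$ and $\Theta_1=\mathbb R$. Under the smoothness assumed by Gao, Bergsma and Yao, their condition $\sigma=a\sqrt n$ is therefore replaced by $n^{1/3}\ll\sigma\ll n$. This range is the largest possible.

(ii) The single estimator $\hat\gamma_{r_T}$ attains the minimax rate for every $s$, $n$ and large $\sigma$.

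(iii) The term $\sigma^{-\rho}$ comes from a failure of identification. Lemma 6 constructs values of $\gamma$ at this distance that give exactly the same distribution of the data.

(iv) For $k\ge T$ we make no claim at points outside $\Theta_k$, which include $\gamma=0$. The estimator $\hat\gamma_{T-1}$ has no exceptional points. By Lemma 5 it satisfies (ii) with $\rho$ replaced by $\min(s,T-1)$.

### 2.2 The value of $r_T$

Put $D=T(T+1)/2-1$. The vector $q$ has only $D$ linearly independent entries; counts of this kind for mixtures of Markov chains are due to Browning and Carro (2014). One dimension is needed for $\gamma$, which suggests that $r_T=D-1$. Counting does not prove this, because the moment vectors $M_j$ could be dependent.

Let $E_T$ be the number of pairs $0<j<m\le T$ with $\gcd(j,m)>1$.

**Theorem 2.** *(i) For every $T\ge2$, $|r_T-(D-1)|\le E_T<T(T-1)/4$.*

*(ii) For $2\le T\le7$, $r_T=D-1=T(T+1)/2-2$.*

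*(iii) As $T\to\infty$, $r_T=(1/2+o(1))T^2$.*

For $s\ge r_T$, Theorems 1 and 2 give the following lower ends of the range of asymptotic normality.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | large |
|---|---|---|---|---|---|---|---|
| $r_T$ | 1 | 4 | 8 | 13 | 19 | 26 | $\sim T^2/2$ |
| $\sigma\gg$ | $n^{1/3}$ | $n^{1/9}$ | $n^{1/17}$ | $n^{1/27}$ | $n^{1/39}$ | $n^{1/53}$ | $n^{(1+o(1))/T^2}$ |

**Remark 2.** We conjecture that $r_T=D-1$ for all $T$, but have not proved it for $T\ge8$. Theorem 1 does not depend on this conjecture. The proof of Theorem 2 leads to interpolation of even-order derivatives at Farey fractions. This is a Birkhoff interpolation problem (Lorentz, Jetter and Riemenschneider, 1983), and such problems can be singular. For large $T$ we use the standard $p$-adic device of counting zeros in residue classes.

### 2.3 Efficient choice of $k$

Since $J_k$ is non-increasing in $k$, removing further coefficients can increase the variance. The next theorem identifies the best order.

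**Theorem 3.** *Let $1\le k\le\min(s,r_T)$, let $\Gamma\subset\Theta_k$ be a compact interval of positive length, and suppose*

$$n^{1/(2k+1)}\ll\sigma\ll n^{1/(2k-1)}.$$

*Let $\ell(x)$ be a bounded, continuous, non-negative and non-decreasing function of $|x|$. Then*

$$\lim_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\Gamma\times\mathcal G_s}E\,\ell\Big(\sqrt{nf(0)J_k(\gamma)}\,(\check\gamma-\gamma)\Big)=\int\ell(x)\phi(x)\,dx,$$

*and $\hat\gamma_k$ attains this limit.*

## 3 An example

Take $s=2$ and $\sigma=n^{1/4}$. The function $\Phi(x)\Phi(-x-\gamma)$ is symmetric about $-\gamma/2$, so (2) gives

$$\frac{P(d_{i1}=1,d_{i2}=0)}{P(d_{i1}=0,d_{i2}=1)}=G(\gamma)\Big\{1-\frac{\gamma\theta_1}{2\theta_0\sigma}+O(\sigma^{-2})\Big\}.$$

When $\gamma\theta_1\ne0$, the estimator $\tilde\gamma$ has a bias of order $n^{-1/4}$, which dominates its sampling error of order $n^{-3/8}$. By Theorem 1, no two-period estimator has a smaller order of worst-case error. With a third period, $\hat\gamma_2$ has error of order $n^{-3/8}$ and a centred normal limit at every $\gamma$. By Theorem 3 it also attains the minimax constant.

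## Appendix

Write $a=\Phi(x)$ and $b=\Phi(-x-\gamma)$. Let $V(x;\gamma)$ be the vector of the $D$ functions

$$a^i(1-a)\quad(1\le i<T),\qquad \omega_{mj}=a^{m-j}b^j\quad(0<j<m\le T).$$

**Lemma 1.** *There is a constant matrix $K$ of rank $D$ with $q=KV$. The $M_j$ are analytic in $\gamma$. For every $\gamma$, the vectors $M_0,\dots,M_{T-2},\dot M_0$ are linearly independent.*

**Proof.** Regard $a$ and $b$ as indeterminates, and let $\mathcal P_k$ be the polynomials of degree at most $k$. Let $U_T^0$ and $U_T^1$ be the spans of the probabilities of paths of length $T$ that follow states 0 and 1 respectively. We have

$$U_{T+1}^0=(1-a)U_T^0+aU_T^1,\qquad \mathcal P_T=\mathbb R+(1-a)\mathcal P_{T-1}+b\mathcal P_{T-1}.$$

Induction and symmetry give $U_T^0=\mathbb R+a\mathcal P_{T-1}$ and $U_T^1=\mathbb R+b\mathcal P_{T-1}$.

Model (1) starts from state 0. In any combination of its path probabilities, the coefficients of the two constant paths are the values at $(a,b)=(0,1)$ and $(1,0)$. The entries of $q$ therefore span the elements of $U_T^0$ that vanish at both points. The entries of $V$ form a basis of this space, which gives $K$.

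The integrands defining $M_j$ are entire in $\gamma$, with Gaussian bounds that are locally uniform in complex $\gamma$. This gives analyticity.

Suppose that $F\ne0$ has degree at most $T-2$. Some polynomial $P(a)$ of degree at most $T-2$ has the same sign as $F(x)$, so $\int Fa(1-a)P(a)\,dx>0$. Hence the matrix

$$\Big[\int x^ja^i(1-a)\,dx\Big]_{1\le i<T,\ 0\le j\le T-2}\tag{5}$$

is nonsingular. The first $T-1$ entries of $\partial_\gamma\int V\,dx$ vanish and the others do not. The last assertion follows. ∎

Let $\mathcal M$ be the column space of $K$. We study ranks by letting $\gamma\to+\infty$. Put $\varepsilon=\gamma^{-2}$, $t=-x/\gamma$ and $\mathcal Z=\mathbb Z[1/T!]$, and define

$$\Lambda_{mj}(F)=\frac{\int F(t)\,\omega_{mj}\,dx}{\int\omega_{mj}\,dx},\qquad \zeta_{mj}=-\frac1\gamma\,\partial_\gamma\log\int\omega_{mj}\,dx.$$

We call $(m,j)$ a *row* and $j/m$ its *node*. There are $\binom T2$ rows.

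**Lemma 2.** *For $F\in\mathbb Z[t]$, both $\Lambda_{mj}(F)$ and $\zeta_{mj}$ have asymptotic series in $\mathcal Z[[\varepsilon]]$, which we denote by the same symbols.*

*(a) We have $\zeta_{mj}=j(m-j)/m+O(\varepsilon)$ and $\Lambda_{mj}(F)=\mathcal E(FA)/\mathcal E(A)$. Here $A=\sum_hA_h(t-j/m)^h$, with $A_h\in\mathcal Z[[\varepsilon]]$ and $A_0$ a unit. The map $\mathcal E$ replaces $(t-j/m)^h$ by the $h$-th moment of $N(0,\varepsilon/m)$.*

*(b) Let $j/m$ be in lowest terms and $L=\lfloor T/m\rfloor$. Define $\beta_{hl}\in\mathcal Z$ by $\sum_{l=1}^L\beta_{hl}l^{-k}=I(h=k)$ for $0\le h,k<L$. Then*

$$\sum_l\beta_{hl}\Lambda_{lm,lj}(F)=\varepsilon^h\Big\{\frac{F^{(2h)}(j/m)}{(2m)^hh!}+O(\varepsilon)\Big\},\tag{6}$$

$$\sum_l\beta_{L-1,l}\,\zeta_{lm,lj}=(-1)^{L-1}L!\,\frac{j(m-j)}m+O(\varepsilon).\tag{7}$$

**Proof.** For $t>0$ we have $\Phi(-\gamma t)=\gamma^{-1}\phi(\gamma t)R(t,\varepsilon)$, where

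$$R(t,\varepsilon)=\int_0^\infty e^{-tu-\varepsilon u^2/2}du\sim\sum_{k\ge0}(-1)^k(2k-1)!!\,\varepsilon^kt^{-2k-1}.$$

The function $R$ is smooth for $t>0$ and $\varepsilon\ge0$. On $0<t<1$, therefore, $\omega_{mj}$ is proportional to

$$\exp\{-m(t-j/m)^2/(2\varepsilon)\}\,A,\qquad A=R(t,\varepsilon)^{m-j}R(1-t,\varepsilon)^j.$$

Also $-\gamma^{-1}\partial_\gamma\omega_{mj}=j\omega_{mj}/R(1-t,\varepsilon)$, with the derivative taken at fixed $x$. Both integrands are log-concave in $t$, so the region outside a fixed neighbourhood of $j/m$ is exponentially negligible. Taylor expansion gives (a). Only $m$, $j$ and $m-j$ enter the denominators.

For (b), note that $\omega_{lm,lj}=\omega_{mj}^l$ is proportional to $e^{-\psi/\eta}$, where $\eta=\varepsilon/l$ and $\psi=m(t-j/m)^2/2-\varepsilon\log A$. Apply Laplace's method in $\eta$, with $\varepsilon$ as a parameter of the phase. It gives

$$\Lambda_{lm,lj}(F)=\sum_{k<L}(\varepsilon/l)^k\Lambda^{(k)}(F;\varepsilon)+O(\varepsilon^L),$$

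where $\Lambda^{(k)}$ is smooth in $\varepsilon$ and does not depend on $l$. At $\varepsilon=0$ the phase is quadratic, so $\Lambda^{(k)}(F;0)=F^{(2k)}(j/m)/\{(2m)^kk!\}$. This proves (6).

Finally, $\sum_l\beta_{L-1,l}\,l$ is the divided difference of $1/z$ at $1,1/2,\dots,1/L$. It equals $(-1)^{L-1}L!$, which proves (7). ∎

For $l\ge T-1$ define, with $\partial=d/dt$,

$$P_l=\frac1{T!\,(l+1)}\,\partial\,(t-\varepsilon\partial)(2t-\varepsilon\partial)\cdots(Tt-\varepsilon\partial)\,t^{l-T+1}.$$

This polynomial is monic of degree $l$, and

$$T!\,(l+1)(P_l-t^l)\in\varepsilon\,\mathbb Z[\varepsilon,t].\tag{8}$$

**Lemma 3.** *Regard $\Lambda(P_l)$ and $\zeta$ as column vectors over $\mathbb Q((\varepsilon))$.*

*(I) If $\Lambda(P_{T-1}),\dots,\Lambda(P_{k-1}),\zeta$ are independent, then $r_T\ge k$.*

*(II) If $\Lambda(P_{T-1}),\dots,\Lambda(P_k)$ have rank $\binom T2$, then $M_0,\dots,M_k$ span $\mathcal M$ outside a discrete set, and $r_T\le k$.*

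**Proof.** In the variable $x$, the operator defining $P_l$ is a multiple of $\partial_x(\partial_x-x)\cdots(\partial_x-Tx)$. Its adjoint is, up to sign, $(\partial_x+Tx)\cdots(\partial_x+x)\partial_x$. Since

$$(\partial_x+ix)\{\phi^iP(\Phi)\}=\phi^{i+1}P'(\Phi),$$

the adjoint annihilates every polynomial in $\Phi(x)$ of degree at most $T$. Integration by parts gives $\int P_l\,a^i(1-a)\,dx=0$ for $1\le i<T$.

Integrate $V$ against the basis $1,x,\dots,x^{T-2},P_{T-1},P_T,\dots$, and append the column $\partial_\gamma\int V\,dx$. The resulting matrix is block triangular. Its first diagonal block is (5). Up to nonzero row and column factors, its second has columns $\Lambda(P_l)$ and $\zeta$.

A minor with a nonzero asymptotic series is nonzero for large $\gamma$. The corresponding rank statement for the $M_j$ and $\dot M_0$ then holds outside a discrete set, by analyticity. For (II), note also that $\dot M_0\in\mathcal M$. ∎

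**Lemma 4.** *Theorem 2(i) holds, and $r_T\ge D-1$ for $T\le5$. Outside a discrete set, $M_0,\dots,M_{3r_T}$ span $\mathcal M$.*

**Proof.** The number of distinct nodes is $\pi_T=\binom T2-E_T$.

Apply the invertible row operations in (6), divide by $\varepsilon^h$, and set $\varepsilon=0$. Then $P_l=t^l$, and the rows become nonzero multiples of

$$F\mapsto F^{(2h)}(j/m),\qquad 0\le h<\lfloor T/m\rfloor,\quad\gcd(j,m)=1.\tag{9}$$

Adding the missing odd derivatives gives $2\binom T2-\pi_T=\binom T2+E_T$ Hermite conditions at nonzero nodes. These are independent on the polynomials $t^{T-1}H$ with $\deg H<\binom T2+E_T$. Thus (II) holds with $k=D-1+E_T$.

For $T\ge4$, keep the rows in lowest terms and the difference of rows $(4,2)$ and $(2,1)$. At $\varepsilon=0$ the former evaluate polynomials at $\pi_T$ distinct nonzero points. The latter vanishes on polynomials and equals $1/2$ on $\zeta$. Thus (I) holds with $k=T-1+\pi_T=D-E_T$. In particular $r_T\ge D-1$ for $T=4,5$, where $E_T=1$.

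For $T=3$, the limiting values of $\zeta/t^2$ at $t=1/3,1/2,2/3$ are $6,2,3/2$. They are not affine in $t$, so (I) holds with $k=4$. For $T=2$, Lemma 1 gives $r_2\ge1$.

Finally, summing over primes,

$$E_T\le\sum_p\binom{\lfloor T/p\rfloor}2\le\binom T2\sum_pp^{-2}<\frac12\binom T2\le\frac{D-1}2.$$

Hence $D-1+E_T\le3(D-1-E_T)\le3r_T$. ∎

**Lemma 5.** *Let $1\le k\le r_T$, let $\Gamma\subset\Theta_k$ be compact, and put $\rho=\min(s,k)$. Then the upper bound in Theorem 1(i) and the conclusions of Theorem 1(ii) hold with this $\rho$.*

**Proof.** Put $\nu=nf(0)$, which is of exact order $n/\sigma$, and put $Z=N/\nu$. By (2) and (3), uniformly,

$$EZ=M_0(\gamma)+o(1),\qquad w_k(\gamma)'EZ=O(\sigma^{-\rho}),\qquad E|Z-EZ|^2=O(1/\nu).\tag{10}$$

Let $\Psi(u)=w_k(u)'Z$. Differentiating $w_k'M_0=0$ shows that, when $Z=M_0(\gamma)$, we have $\Psi(\gamma)=0$ and $d\Psi/du=-J_k(\gamma)$ at $u=\gamma$. At this value of $Z$ we also have $\tilde\gamma=\gamma$.

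By continuity and compactness there are $\eta,\eta'>0$ such that $|Z-M_0(\gamma)|\le\eta'$ implies all of the following:

- $[\gamma-3\eta,\gamma+3\eta]\subset\Theta_k$, and $d\Psi/du\le-J_k(\gamma)/2$ on this interval;
- $|\Psi(\gamma)|<\eta J_k(\gamma)/2$;
- $|\tilde\gamma-\gamma|<\eta$.

On this event $\Psi$ has exactly one zero in the interval. It lies within $\eta$ of $\gamma$, so it is the zero nearest to $\tilde\gamma$. Hence $|\hat\gamma_k-\gamma|\le2|\Psi(\gamma)|/J_k(\gamma)$. For large $\sigma$, the complementary event has probability $O(1/\nu)$ by Chebyshev's inequality. The risk bound now follows from (10).

Under the growth conditions in (ii), take any sequence in $\Gamma\times\mathcal G_s$. The mean value theorem gives

$$\sqrt\nu(\hat\gamma_k-\gamma)=\frac{\sqrt\nu\,\Psi(\gamma)}{J_k(\gamma)}\{1+o_p(1)\}.$$

The variable $\sqrt\nu\,\Psi(\gamma)$ is a sum of $n$ independent terms, each bounded by $C\nu^{-1/2}\to0$. Its mean is $O(\sqrt\nu\sigma^{-\rho})=o(1)$, and its variance is $J_k(\gamma)+o(1)$ by (3). Lindeberg's theorem applies. Also $\kappa_n^2/\nu=J_k(\gamma)+o_p(1)$ by (3) and (10). The sequence was arbitrary, so the convergence is uniform. ∎

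For the lower bounds, fix a smooth, compactly supported density $g_*$ with mean 0 and variance 1 that equals a constant $c_*\in(1/4,1/2)$ on $[-1,1]$. A slightly smoothed uniform density will do.

For each $j$ and large $\sigma$, choose $\chi_j\in C_c^\infty(-1,1)$ that equals $y^j$ on $[-1/2,1/2]$ and is orthogonal to $1,y,y^2$ and $\Phi(\sigma y)$. To construct it, cut off $y^j$ and subtract a combination of four fixed bumps supported in $1/2<|y|<1$ and dual to $1,y,y^2,I(y>0)$. The linear system for the coefficients tends to the identity, so $\chi_j$ is bounded uniformly in $\sigma$.

For a polynomial $F=\sum_jF_jx^j$ of bounded degree, put

$$g_F=g_*+c_*\sum_jF_j\sigma^j\chi_j.$$

If $\max_j|F_j|\sigma^j$ is small enough, then $g_F\in\mathcal G_s$. Its mean, its variance and the probability $P(d_{i1}=1)$ are the same as for $g_*$. Since $g_F(x/\sigma)=c_*\{1+F(x)\}$ for $|x|\le\sigma/2$, the vector of probabilities of non-constant paths is

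$$\frac{c_*}\sigma\big\{M(\gamma,1+F)+O(e^{-\sigma}(1+|F|))\big\}.\tag{11}$$

This vector lies in $\mathcal M$ and is affine in $F$. Together with $P(d_{i1}=1)$, it determines the distribution of the data.

**Lemma 6.** *Let $\rho=\min(s,r_T)$, and let $\Gamma$ be an interval of positive length. There is $c>0$ such that, for all large $\sigma$, two points of $\Gamma\times\mathcal G_s$ give the same distribution of the data and have values of $\gamma$ at least $c\sigma^{-\rho}$ apart.*

**Proof.** Write $r=r_T$. By the definition of $r$ and Lemma 4, there is an interior point $\gamma_0$ of $\Gamma$ at which $M_0,\dots,M_{3r}$ span $\mathcal M$ and $\dot M_0=M(\gamma_0,F)$ for some $F$ of degree at most $r$. Put $\delta=c\sigma^{-\rho}$.

*Case $s\ge r$.* The function $\delta\mapsto M(\gamma_0+\delta,1-\delta F)$ has zero derivative at 0, so its odd part is $O(\delta^3)$. By (11), the probability vectors at $(\gamma_0+\delta,g_{-\delta F})$ and $(\gamma_0-\delta,g_{\delta F})$ differ by an element of $\mathcal M$ of size $O(\delta^3+e^{-\sigma})/\sigma$.

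Consider the linear part in $F$ of the expression in braces in (11), at $\gamma_0-\delta$ and on polynomials of degree at most $3r$. It maps into $\mathcal M$ and converges to the surjection $M(\gamma_0,\cdot)$. It therefore has a bounded right inverse for large $\sigma$. Hence there is a polynomial $H=O(\delta^3+e^{-\sigma})$, of degree at most $3r$, such that

$$(\gamma_0+\delta,\ g_{-\delta F})\qquad\text{and}\qquad(\gamma_0-\delta,\ g_{\delta F+H})$$

give the same distribution. Since $\delta\sigma^r=c$ and $\delta^3\sigma^{3r}=c^3$, both densities lie in $\mathcal G_s$ when $c$ is small.

*Case $s<r$.* The entries of $V(\cdot;\gamma_0)$ are linearly independent, because the $M_j$ span $\mathcal M$, and they vanish at $\pm\infty$. Together with $1,x,x^2,\Phi(x)$ they are therefore independent on $\mathbb R$. By analyticity they are independent on $(1,2)$.

Using fixed dual bumps, choose $\psi\in C_c^\infty(1,2)$ orthogonal to $1,x,x^2,\Phi(x)$, with $\sup|\psi|\le C\delta$ and

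$$\int V(x;\gamma_0)\psi(x)\,dx=\int\{V(x;\gamma_0+\delta)-V(x;\gamma_0)\}\,g_*(x/\sigma)\,dx.$$

Put $g(y)=g_*(y)+\psi(\sigma y)$. Then $(\gamma_0,g)$ and $(\gamma_0+\delta,g_*)$ give the same distribution. Since $\psi(\sigma y)=0$ for $|y|\le1/\sigma$, we have $|\psi(\sigma y)|\le Cc|y|^s$. Thus $g\in\mathcal G_s$ when $c$ is small. ∎

**Proof of Theorem 1.** Lemma 5 gives (ii) and the upper bound in (i). Lemma 6 gives the lower bound $c\sigma^{-\rho}$.

Next compare $(\gamma_0,g_*)$ with $(\gamma_0+\delta,g_*)$, where $\gamma_0$ is interior to $\Gamma$ and $\delta=c\min(1,\sqrt{\sigma/n})$. Each of the $2^T$ paths has probability at least a constant times $1/\sigma$. Each probability changes by $O(\delta/\sigma)$, because the $\gamma$-derivative of a conditional path probability is at most $T\phi(x+\gamma)$ in absolute value.

The $\chi^2$-divergence for one individual is therefore $O(\delta^2/\sigma)=O(c^2/n)$. For small $c$, the two sample distributions are within $1/2$ in total variation. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/4$. This completes (i) and proves the first assertion of (iii).

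For the second assertion, pass to a subsequence on which $\sqrt{n/\sigma}\,\sigma^{-\rho}$ is bounded away from zero. Let $\gamma_1<\gamma_2$ be the values in Lemma 6, and work under their common distribution. The normal limit at $\gamma_2$ gives $P(\check\gamma\le\gamma_2)\to1/2$. On the other hand, $\check\kappa(\gamma_2-\gamma_1)\ge c'>0$ with probability tending to one. The normal limit at $\gamma_1$ then gives $\liminf P(\check\gamma\le\gamma_2)\ge\Phi(c')>1/2$, a contradiction. ∎

Two further lemmas are needed for Theorem 2(iii). Let $p>T$ be a prime and $X$ an indeterminate. Let $\mathcal O$ be the completion of the localisation $\mathbb Z[X]_{(p)}$. It is a discrete valuation ring with prime element $p$ and residue field $\mathbb F_p(X)$.

The substitution $\varepsilon=p^2X$ is a ring homomorphism from $\mathcal Z[[\varepsilon]]$ to $\mathcal O$. A minor that is nonzero after this substitution was nonzero before it. Hence (I) and (II) may be checked after substitution. By (8), we then have $P_l\in\mathcal O[t]$ and $P_l\equiv t^l\pmod p$ for $l<T^2$, since $p^2\nmid l+1$.

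Divide the rows into classes according to the residue $\alpha\ne0$ of $j/m$ modulo $p$. Let $n_\alpha$ be the size of a nonempty class. Choose any $p$-integral rational representative, also written $\alpha$, and put $j/m=\alpha+py$.

Let $\mu_k(y,v)\in\mathbb Z[y,v]$ be the $k$-th moment of $N(y,v)$. The $h$-th moment of $N(0,p^2X/m)$ is divisible by $p^h$, so Lemma 2(a) gives

$$\Lambda_{mj}\{(t-\alpha)^k\}=p^kC_{(m,j),k},\qquad C_{(m,j),k}\in\mathcal O,\qquad C_{(m,j),k}\equiv\mu_k(y,X/m)\pmod p.\tag{12}$$

Call integers $0\le u_\alpha\le v_\alpha\le2n_\alpha$ *admissible* if, modulo $p$ and on the rows of class $\alpha$, the first $u_\alpha$ columns of $C$ are independent and the first $v_\alpha$ columns have rank $n_\alpha$.

**Lemma 7.** *The pair $(0,2n_\alpha)$ is always admissible. For admissible pairs with $\max_\alpha u_\alpha\le2\lfloor T/2\rfloor-2$,*

$$T-1+\sum_\alpha u_\alpha\le r_T\le T-2+\sum_\alpha v_\alpha.$$

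**Proof.** Distinct nodes in a class have distinct $y$ modulo $p$, since $0<|jm'-j'm|<p^2$. Combine the rows of $[\mu_k(y,X/m)]$ that share a node, using the $\beta_{hl}$. Divide by $X^h$ and set $X=0$. The resulting rows extract the Taylor coefficients of orders $2h$ at $y$, multiplied by the units $(2h-1)!!\,m^{-h}$, where $m$ is the reduced denominator. They form part of a Hermite system of at most $2n_\alpha$ conditions. This proves the first assertion.

*Lower bound.* Suppose (I) fails for $k=T-1+\sum u_\alpha$. Since $\zeta\ne0$, we have $\Lambda(F)=\lambda\zeta$ for a scalar $\lambda$ and a combination $F$ of $P_{T-1},\dots,P_{k-1}$ whose coefficients lie in $\mathcal O$ and are not all divisible by $p$.

Apply (6) and (7) at the node $1/2$, with $L=\lfloor T/2\rfloor$ and $h=L-1$. The left side of (6) lies in $p^{2L-2}\mathcal O$, while (7) is a unit. Hence $\lambda\in p^{2L-2}\mathcal O$, and $\Lambda_{mj}(F)\in p^{u_\alpha}\mathcal O$ for every row in class $\alpha$.

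Write $F=\sum_iF_i(t-\alpha)^i$. By (12),

$$\sum_{i<u_\alpha}p^iF_i\,C_{(m,j),i}\in p^{u_\alpha}\mathcal O.$$

These columns of $C$ have a left inverse over $\mathcal O$, so $p$ divides $F_i$ for all $i<u_\alpha$. The reduction of $F$ modulo $p$ thus vanishes to order $u_\alpha$ at each $\alpha$, and to order $T-1$ at 0. It is nonzero and has degree less than $k$, which is impossible.

*Upper bound.* Suppose (II) fails for $k=T-2+\sum v_\alpha$. Then a nontrivial combination $\sum_\alpha\lambda_\alpha$ of rows vanishes on $P_{T-1},\dots,P_k$, where $\lambda_\alpha$ uses only class $\alpha$.

If the coefficients of $\lambda_\alpha$ have least valuation $e$, then $\lambda_\alpha\{(t-\alpha)^i\}$ has valuation at least $e+i$ for all $i$. By admissibility, equality holds for some $i<v_\alpha$. Thus the least valuation of $\lambda_\alpha$ on $\mathcal O[t]$ is strictly smaller than its least valuation on multiples of $(t-\alpha)^{v_\alpha}$.

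Rescale the whole combination so that every $\lambda_\alpha$ maps $\mathcal O[t]$ into $\mathcal O$ and at least one has nonzero reduction. Each reduction vanishes on multiples of $(t-\alpha)^{v_\alpha}$. Their sum vanishes on all $t^{T-1}H$ with $\deg H<\sum v_\alpha$. By the Chinese remainder theorem every reduction is zero, a contradiction. ∎

**Lemma 8.** *Let $S\subset\mathbb Z^2$ be finite. Suppose its points $(\xi,\eta)$ have $\xi\ne0$, and that each line $\xi=\text{constant}$ contains an even number of them. Then*

$$W_S(z,X)=\det\Big[\mu_k\Big(\frac\eta{\xi+\eta z},\frac X{\xi+\eta z}\Big)\Big]_{(\xi,\eta)\in S,\ 0\le k<|S|}$$

*is a nonzero element of $\mathbb Q(z)[X]$.*

**Proof.** Set $z=0$ and divide column $k$ by $X^{k/2}$. Row $(\xi,\eta)$ then lists the derivatives at $\lambda=0$ of

$$\exp(X^{-1/2}\eta\lambda/\xi)\exp\{\lambda^2/(2\xi)\}.$$

Take divided differences in $\eta$ along each line, rescale, and let $X\to\infty$. The limiting rows list the derivatives of $\lambda^h\exp\{\lambda^2/(2\xi)\}$, where $h$ runs from 0 to one less than the number of points on that line.

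A combination of these functions has the form $Y_0(\lambda^2)+\lambda Y_1(\lambda^2)$. Each $Y_i$ is an exponential polynomial solving a linear differential equation of order $|S|/2$ with constant coefficients. If the combination vanishes to order $|S|$ at 0, each $Y_i$ vanishes to order $|S|/2$ and is therefore zero. So the limiting matrix is nonsingular. ∎

**Proof of Theorem 2.** Part (i) is in Lemma 4.

*Part (ii).* For $T=2,3$ we have $E_T=0$, and (i) suffices. For $4\le T\le7$, use the coordinate $z=2t-1$. Let $\Pi(z)$ be the monic polynomial with a simple zero at each node. It is odd.

A polynomial of degree at most $D-1$ that is divisible by $t^{T-1}$ and vanishes at all nodes has the form

$$F=\Pi U,\qquad U=(1+z)^{T-1}H(z),\qquad\deg H<E_T.$$

The condition $F''(0)=0$ is equivalent to $U'(0)=0$. Given this, $F^{(4)}(0)=0$ is equivalent to $U'''(0)=0$.

For $T=4,5$, the polynomial $H$ is constant and $U'(0)=0$ forces $H=0$. So the system (9) is nonsingular and (II) gives $r_T\le D-1$. Lemma 4 gives the reverse inequality.

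For $T=6,7$, we have $E_T=4$. The derivative conditions in (9) are $U'(0)=U'''(0)=0$ and

$$H'(z)+\Big(\frac{T-1}{1+z}\pm\Sigma\Big)H(z)=0\qquad\text{at }z=\pm\tfrac13,\tag{13}$$

where

$$\Sigma=\frac{\Pi''(1/3)}{2\Pi'(1/3)}=\frac92+\sum_z\frac6{1-9z^2}.$$

The sum is over the positive nodes other than $1/3$. These are $\frac12,\frac15,\frac35,\frac23$, together with $\frac17,\frac37,\frac57$ when $T=7$. Thus $\Sigma=1231/280$ for $T=6$ and $\Sigma=5473/6160$ for $T=7$. Take $p=7$ and $p=11$ respectively. In each case $p$ divides the denominator of $\Sigma$ and not its numerator.

Suppose that $H\ne0$ has coprime integer coefficients and satisfies (13) and $U'(0)=0$. By (13), $H(\pm1/3)\equiv0\pmod p$. Therefore

$$H\equiv H(0)(1-9z^2)\{1-(T-1)z\},\qquad H(0)\not\equiv0\pmod p.$$

It follows that $\deg H=3$, and that

$$U'''(0)/6\equiv-H(0)\,T(T-1)(T-2)/3\not\equiv0\pmod p.$$

The second fact shows that (9) is nonsingular, so (II) holds with $k=D-1$.

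The first fact shows that (9), with the fourth-derivative row removed, is nonsingular on the span of $t^{T-1},\dots,t^{D-2}$. Apply the row operations leading to (9) to the column $\zeta$, and multiply that column by $\varepsilon^2$. By (7), its limit is nonzero in the fourth-derivative row and zero in all other rows. Hence (I) also holds with $k=D-1$.

*Part (iii).* Fix an integer $Q\ge2$ and let $T\to\infty$. Choose a prime $p$ between $T^2/Q^4$ and $2T^2/Q^4$. Implied constants are absolute unless marked by $Q$. The rows of class $\alpha$ lie in the lattice

$$\mathcal L_\alpha=\{(m,j)\in\mathbb Z^2:j\equiv\alpha m\pmod p\},$$

which has determinant $p$.

Call a class *thin* if its shortest nonzero lattice vector has length $\lambda<\sqrt p/Q$. Its rows lie on $O(1+T\lambda/p)$ lines parallel to that vector, with $O(T/\lambda)$ rows on each. Hence $n_\alpha=O(T/\lambda+T^2/p)$. Such a vector determines $\alpha$. Summing over all integer vectors of length less than $\sqrt p/Q$ shows that the thin classes contain $O(T^2/Q^2)$ rows in total.

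For any other class, Minkowski's second theorem gives two independent lattice vectors of length $O(Q\sqrt p)$. There is therefore a primitive lattice vector $\mathbf e_2=(m_2,j_2)$ of length $O(Q\sqrt p)$ with $m_2>0>j_2$. Complete it to a basis by a vector $\mathbf e_1=(m_1,j_1)$ such that

$$m_1j_2-m_2j_1=p,\qquad|\mathbf e_1|\le|\mathbf e_2|+p/|\mathbf e_2|=O(Q\sqrt p).\tag{14}$$

For large $T$ we have $|\mathbf e_1|<p$, so $m_1\not\equiv0\pmod p$.

Write each row of the class as $\xi\mathbf e_1+\eta\mathbf e_2$, and let $S$ be the set of pairs $(\xi,\eta)$. Cramer's rule gives $|\xi|,|\eta|=O(Q^3)$. Also $\xi\ne0$, because both coordinates of a row are positive.

Choose the representative $\alpha=j_1/m_1$ and put $z=m_2/m_1$. Then $m=m_1(\xi+\eta z)$ and $y=\eta/(m_1m)$, so

$$\mu_k(y,X/m)=m_1^{-2k}\,\mu_k\Big(\frac\eta{\xi+\eta z},\frac{m_1^3X}{\xi+\eta z}\Big).$$

On every line $\xi=\text{constant}$ that contains an odd number of points of $S$, delete one point to form $S^-$ and add one point to form $S^+$, by a fixed rule. If both $W_{S^\pm}(z,X)$ are defined and nonzero modulo $p$, the pair

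$$(u_\alpha,v_\alpha)=(|S^-|,|S^+|)$$

is admissible. It satisfies $v_\alpha-u_\alpha=O(Q^3)$ and $u_\alpha=O_Q(1)$.

For fixed $Q$ only finitely many sets $S^\pm$ can occur. By Lemma 8, for large $p$ the requirement on $W_{S^\pm}$ fails for only $O_Q(1)$ residues $z$.

For each such residue there are $O(Q\sqrt p)$ possible pairs $(m_1,m_2)$. Each pair is coprime, because $\mathcal L_\alpha$ contains a vector with first coordinate 1. The solutions $(j_1,j_2)$ of (14) therefore differ by multiples of $(m_1,m_2)$. By (14) this vector has length at least a constant times $\sqrt p/Q$, so there are $O(Q^2)$ solutions of the permitted size. The basis determines $\alpha$. Hence the requirement fails for only $O_Q(T)$ classes, each with $O_Q(1)$ rows.

Use the pair $(0,2n_\alpha)$ for these classes and for the thin classes. There are at most $p$ classes in all, so

$$\sum_\alpha(v_\alpha-u_\alpha)=O(pQ^3)+O(T^2/Q^2)+O_Q(T)=O(T^2/Q)+O_Q(T).$$

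Since $\sum u_\alpha\le\binom T2\le\sum v_\alpha$, Lemma 7 gives $\limsup_T|r_T/T^2-1/2|=O(1/Q)$. Now let $Q\to\infty$. ∎

**Proof of Theorem 3.** Lemma 5 shows that $\hat\gamma_k$ attains the stated limit.

For the lower bound, fix $\gamma_0$ in the interior of $\Gamma$ and put $\nu=nc_*/\sigma$. Let $F$ range over a space of polynomials of degree less than $k$ that $M(\gamma_0,\cdot)$ maps bijectively onto $\operatorname{span}(M_0,\dots,M_{k-1})$. Consider the submodel

$$\big(\gamma_0+\nu^{-1/2}h,\ g_{\nu^{-1/2}F}\big).$$

For fixed $(h,F)$ it lies in $\Gamma\times\mathcal G_s$ eventually, because $\sigma^{k-1}\nu^{-1/2}\to0$.

We have $e^{-\sigma}=o(\nu^{-1/2})$. By (11), the perturbation therefore multiplies the probability of $d\in\mathcal S$ by

$$1+\nu^{-1/2}\{\Delta_d+o(1)\},\qquad\Delta_d=\frac{h\dot M_{0,d}+M_d(\gamma_0,F)}{M_{0,d}}.$$

The two constant paths have probabilities bounded away from zero, and these change by $O(\nu^{-1/2}/\sigma)$. Their contribution to the information is $O(1/\sigma)$. Expanding the multinomial log-likelihood ratio under $(\gamma_0,g_*)$ gives

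$$\sum_{d\in\mathcal S}\Delta_d\frac{N_d-EN_d}{\sqrt\nu}-\frac12\sum_{d\in\mathcal S}M_{0,d}\Delta_d^2+o_p(1).$$

The normalised counts converge to independent $N(0,M_{0,d})$ variables. The submodel is thus locally asymptotically normal, with nonsingular information form $\|h\dot M_0+M(\gamma_0,F)\|^2$. Minimising over $F$ gives $h^2J_k(\gamma_0)$.

We now use the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal model with efficient information $J$ for $h$, it states that the supremum over finite sets of local parameters of the lower limit of the maximal $\ell$-risk is at least $E\ell(Y)$, where $Y\sim N(0,1/J)$. Apply it to the loss $\ell(\sqrt{J_k(\gamma_0)}\,\cdot)$.

Along the submodel, $nf(0)J_k(\gamma)/\{\nu J_k(\gamma_0)\}\to1$. Also $\ell(\lambda x)-\ell(x)\to0$ uniformly in $x$ as $\lambda\to1$. The lower bound follows. ∎
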